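\documentclass[onecolumn,draftclsnofoot,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\colsp}{colsp}
\DeclareMathOperator{\rowsp}{rowsp}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Short Proof of the $q$-Brickell--Davenport Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

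\begin{abstract}
Byrne, Dinesen, Freij-Hollanti, and Hollanti proved that if a $q$-polymatroid has an ideal, perfect, and connected port with a secret of rank one, then its restriction to the participant space is a $q$-matroid. We prove this by one short induction from the rank axioms. The argument shows more: for a perfect port with a secret of rank one, ideality and connectivity can be replaced by the assumption that some space reconstructs the secret, and the $q$-matroid is then determined by the $q$-access structure. We also give a direct proof of the same authors' formula for the information leaked about a uniform message by a nested pair of linear rank-metric codes.
\end{abstract}

\section{Introduction}

In a linearly coded network, a wiretapper sees linear combinations of the source packets, and what it learns depends only on the subspace spanned by their coefficient vectors. Coset coding, which goes back to Ozarow and Wyner~\cite{OW}, protects a message against such an adversary when it is used with suitable rank-metric codes~\cite{SK}. The result is a form of secret sharing in which coalitions are subspaces.

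When coalitions are subsets, a basic theorem of Brickell and Davenport~\cite{BD} says that ideal perfect schemes are governed by matroids. Blakley and Kabatianski~\cite{BK} extended it, and Mat\'u\v{s}~\cite[Theorem~2]{Matus} and Csirmaz~\cite[Theorem~18]{Csirmaz} gave concise proofs for polymatroids. For subspaces, the corresponding objects are $q$-matroids~\cite{JP} and $q$-polymatroids~\cite{GJLR,Shiromoto}. Byrne, Dinesen, Freij-Hollanti, and Hollanti~\cite{BDFH}, continuing~\cite{DBFH}, expressed the leakage of nested coset coding as a conditional rank in a $q$-polymatroid and developed a theory of $q$-polymatroid ports. Their main structural result is the \emph{$q$-Brickell--Davenport theorem}: if a port is ideal, perfect, and connected, and its secret has rank one, then every subspace of the participant space has integer rank.

\subsection{Contributions and Related Work}

Our purpose is to simplify the proof of this theorem. The paper contains the following.
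\begin{itemize}
\item We prove the $q$-Brickell--Davenport theorem for every perfect, non-degenerate port with a secret of rank one (Theorem~\ref{thm:main}). The statement in~\cite{BDFH} follows at once (Corollary~\ref{cor:bd}).
\item Under the same assumptions, the $q$-access structure determines the rank function on the participant space (Corollary~\ref{cor:unique}). Moreover, given a one-dimensional secret of rank one, the whole $q$-polymatroid is a $q$-matroid exactly when all ports at that secret are perfect (Corollary~\ref{cor:whole}).
\item We derive the leakage formula of~\cite{BDFH} by a direct coset count (Theorem~\ref{thm:leak}).
\end{itemize}

The only earlier proof of the $q$-Brickell--Davenport theorem that we know of is the one in~\cite{BDFH}. It has the same plan as the classical proofs in~\cite{Matus,Csirmaz}: from a given coalition one removes an element so that the rank drops by $0$ or $1$. This takes one argument for qualified coalitions and a longer one for unqualified coalitions. In the latter case, connectivity supplies a minimal completion to a qualified coalition. One shows that the completion adds the same rank before and after the removal, and then returns to the argument for the qualified case. One could also pass to the polymatroid induced on the one-dimensional subspaces~\cite[Proposition~6]{Dinesen} and quote the classical theorem, but this leaves the same work inside the citation.

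Our proof has no removal step and no completion step. It compares a privacy space with a reconstructing space above it, and enlarges the privacy space one dimension at a time. The inequality that drives it is classical: a participant who turns an unqualified coalition into a qualified one adds at least the rank of the secret, also when joining any smaller coalition (see \cite[Lemmas~15 and~17]{Csirmaz}, and \cite[Section~IV]{BDFH} for subspaces). The choice of a maximal unqualified coalition inside a qualified one also appears in~\cite{Matus}. What we add is the induction on pairs, and the observation that it can be finished because \emph{a vector space is spanned by the vectors outside any proper subspace}. The corresponding statement for subsets is false, which explains why connectivity can be dropped here but not in the classical theorem. Connectivity of $q$-matroid ports is studied further by Bonini and Dinesen~\cite{BoD}.

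The proof of the leakage formula in~\cite{BDFH} starts from an expression in terms of dual codes, due to Mart\'inez-Pe\~nas and Matsumoto~\cite{MPM}, and converts it with a duality identity. Counting cosets avoids both steps. Such counting is standard for wiretap channels (compare \cite{OW,KMU,MPM}), and we claim no novelty for the technique.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:leak} treats information leakage. Section~\ref{sec:ports} proves the $q$-Brickell--Davenport theorem and depends only on Section~\ref{sec:qpm}. Section~\ref{sec:concl} closes with a question.

\section{Preliminaries}\label{sec:prelim}

Let $E$ be a finite-dimensional vector space over $\F_q$. For $V\le E$, we write $\L(V)$ for the set of subspaces of $V$ and $\P(V)$ for the set of its one-dimensional subspaces, which we call \emph{points}.

\subsection{\texorpdfstring{$q$}{q}-Polymatroids}\label{sec:qpm}

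\begin{definition}
A \emph{$q$-polymatroid} $\M=(E,\rho)$ is given by a function $\rho\colon\L(E)\to\mathbb{R}$ such that, for all $V,W\le E$,
\begin{enumerate}
\item[(R1)] $0\le\rho(V)\le\dim V$;
\item[(R2)] $\rho(W)\le\rho(V)$ if $W\le V$;
\item[(R3)] $\rho(V+W)+\rho(V\cap W)\le\rho(V)+\rho(W)$.
\end{enumerate}
It is a \emph{$q$-matroid} if all values of $\rho$ are integers. For $P\le E$, the \emph{restriction} $\M|_P$ is obtained by restricting $\rho$ to $\L(P)$.
\end{definition}

Ranks are taken to be rational in~\cite{BDFH}, but we do not need this. The \emph{conditional rank} is $\rho(X\mid W)=\rho(X+W)-\rho(W)\ge0$. Applying (R3) to $X+W$ and $V$, and then (R2), gives
\begin{equation}\label{eq:cond}
\rho(X\mid V)\le\rho(X\mid W)\qquad\text{whenever } W\le V.
\end{equation}
In particular, $\rho(X\mid W)\le\rho(X)$. Since $\rho(X+Y\mid W)=\rho(X\mid W)+\rho(Y\mid W+X)$, we also have
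\begin{equation}\label{eq:subadd}
\rho(X+Y\mid W)\le\rho(X\mid W)+\rho(Y\mid W).
\end{equation}

\subsection{Rank-Metric Codes and Nested Coset Coding}

A \emph{rank-metric code} is a subspace $\Cc\le\F_q^{n\times m}$. Orthogonal complements are taken with respect to the dot product for vectors and the form $\tr(XY^\top)$ for matrices. For $V\le\F_q^n$, put
\[
\Cc(V)=\{X\in\Cc\mid\colsp(X)\le V\},\qquad
\rho_{\Cc}(V)=\frac{\dim\Cc-\dim\Cc(V^\perp)}{m}.
\]
The pair $(\F_q^n,\rho_{\Cc})$ is the $q$-polymatroid of the code~\cite{GJLR,Shiromoto}. If $V=\rowsp(G)$, then $\Cc(V^\perp)=\{X\in\Cc\mid GX=0\}$. Because $(U+V)^\perp=U^\perp\cap V^\perp$, the definition gives
\begin{equation}\label{eq:code}
m\,\rho_{\Cc}(U\mid V)=\dim\Cc(V^\perp)-\dim\bigl(\Cc(V^\perp)\cap\Cc(U^\perp)\bigr).
\end{equation}

Let $\Cc_2\lneq\Cc_1\le\F_q^{n\times m}$, and let $\psi$ be a linear isomorphism from $\F_q^\ell$ onto a complement of $\Cc_2$ in $\Cc_1$. In \emph{nested coset coding}, the message $x$ is uniform on $\F_q^\ell$, and the source sends a uniformly chosen $C\in\psi(x)+\Cc_2$. A wiretapper on $\mu$ links receives $BC$ for a fixed matrix $B\in\F_q^{\mu\times n}$. With entropies in base $q$, the information leaked is $I(x;BC)=\ell-H(x\mid BC)$.

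\section{Information Leakage in Nested Coset Coding}\label{sec:leak}

We use the padded code of~\cite[Section~III]{BDFH}. Let $H_1,\dots,H_k$ be a basis of $\Cc_2^\perp$. For $X\in\Cc_1$, let $T(X)$ be the $k\times m$ matrix in which every entry of row $i$ equals $\tr(H_iX^\top)$, so that $T(X)=0$ exactly when $X\in\Cc_2$. Define the injective linear map
\[
\Psi\colon\Cc_1\to\F_q^{(k+n)\times m},\qquad
\Psi(X)=\begin{bmatrix}T(X)\\ X\end{bmatrix}.
\]
Let $Q_0=\F_q^k\times\{0\}\le\F_q^{k+n}$, and define $\tau\colon\F_q^n\to\F_q^{k+n}$ by $\tau(v)=(0,v)$.

\begin{theorem}[{\cite[Section~III]{BDFH}}]\label{thm:leak}
For nested coset coding with $\Cc_2\lneq\Cc_1\le\F_q^{n\times m}$ and a uniform message $x$, every $B\in\F_q^{\mu\times n}$ satisfies
\[
H(x\mid BC)=m\,\rho_{\Psi(\Cc_1)}\bigl(Q_0\mid\tau(\rowsp(B))\bigr).
\]
If $\Cc_2=\Cc_1(P_0^\perp)$ for some $P_0\le\F_q^n$, then also $H(x\mid BC)=m\,\rho_{\Cc_1}(P_0\mid\rowsp(B))$.
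\end{theorem}

\begin{proof}
Put $V=\rowsp(B)$ and $\K=\{X\in\Cc_1\mid BX=0\}=\Cc_1(V^\perp)$. The codeword $C$ is uniform on $\Cc_1$, and $x=\pi(C)$ for a linear map $\pi$ on $\Cc_1$ with kernel $\Cc_2$. Given $BC$, the codeword is uniform on a coset of $\K$, so $x$ is uniform on a coset of $\pi(\K)$. Hence
\[
H(x\mid BC)=\dim\K-\dim(\K\cap\Cc_2).
\]
The second formula is now \eqref{eq:code} for $\Cc_1$. The first is \eqref{eq:code} for $\D=\Psi(\Cc_1)$, since $\D(\tau(V)^\perp)=\Psi(\K)$, $\D(Q_0^\perp)=\Psi(\Cc_2)$, and $\Psi$ is injective.
\end{proof}

\section{\texorpdfstring{$q$}{q}-Polymatroid Ports and the \texorpdfstring{$q$}{q}-Brickell--Davenport Theorem}\label{sec:ports}

In view of Theorem~\ref{thm:leak}, one reads $\rho(P_0\mid V)$ as the uncertainty about a secret $P_0$ that remains after observing $V$. The following notions from~\cite{BDFH} record its two extreme values.

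\begin{definition}
Let $\M=(E,\rho)$ be a $q$-polymatroid and let $P_0,P\le E$ with $\rho(P_0)>0$. We call $P_0$ the \emph{secret} and $P$ the \emph{participant space}. The \emph{$q$-access structure} $\S_{P_0,P}(\M)=(\Gamma,\A)$ consists of the \emph{reconstructing spaces} and the \emph{privacy spaces},
\[
\Gamma=\{V\le P\mid\rho(P_0\mid V)=0\},\qquad
\A=\{W\le P\mid\rho(P_0\mid W)=\rho(P_0)\}.
\]
It is called
\begin{enumerate}
\item a \emph{$q$-polymatroid port} if $E=P_0\oplus P$ and $\dim P_0=1$;
\item \emph{perfect} if $\Gamma\cup\A=\L(P)$;
\item \emph{non-degenerate} if $\Gamma$ and $\A$ are non-empty;
\item \emph{ideal} if $\rho(p)=\rho(P_0)$ for every $p\in\P(P)$;
\item \emph{connected} if every $p\in\P(P)$ lies in an inclusion-minimal member of $\Gamma$.
\end{enumerate}
\end{definition}

The families $\Gamma$ and $\A$ are disjoint, and $0\in\A$. By \eqref{eq:cond}, non-degeneracy is therefore equivalent to $P\in\Gamma$. In the next theorem, $P_0$ may have any dimension and $P$ need not be a complement of it.

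\begin{theorem}\label{thm:main}
If $\S_{P_0,P}(\M)=(\Gamma,\A)$ is perfect and non-degenerate and $\rho(P_0)=1$, then $\M|_P$ is a $q$-matroid.
\end{theorem}

\begin{proof}
We show that
\begin{equation}\label{eq:claim}
\rho(V)-\rho(W)\in\mathbb{Z}\qquad\text{for all } W\in\A \text{ and } V\in\Gamma \text{ with } W\le V.
\end{equation}
This suffices: taking $W=0$ shows that $\rho$ is integral on $\Gamma$, and then taking $V=P$ shows that it is integral on $\A$.

We use induction on $\dim(V/W)$. Choose a maximal $A\in\A$ with $W\le A\le V$, and note that $A\ne V$. Let $p$ be any point of $V$ outside $A$. By maximality and perfectness, $A+p\in\Gamma$, so
\[
\rho(A+p)=\rho(A+p+P_0)\ge\rho(A+P_0)=\rho(A)+1.
\]
Thus $1\le\rho(p\mid A)\le\rho(p\mid W)\le\rho(p)\le1$ by \eqref{eq:cond} and (R1), that is,
\begin{equation}\label{eq:step}
\rho(W+p)=\rho(W)+1.
\end{equation}
If $W+p\in\A$ for some such $p$, then \eqref{eq:claim} follows from \eqref{eq:step} and the induction hypothesis for $W+p$.

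Otherwise, as always happens when $\dim(V/W)=1$, every such $p$ has $W+p\in\Gamma$. Then \eqref{eq:step} reads $\rho(W+p+P_0)=\rho(W+P_0)$, so $\rho(p\mid W+P_0)=0$. These points span $V$, because $a=(a+v)-v$ for $a\in A$ and $v\in V\setminus A$. Hence $\rho(V\mid W+P_0)=0$ by \eqref{eq:subadd}, and
\[
\rho(V)=\rho(V+P_0)=\rho(W+P_0)=\rho(W)+1.\qedhere
\]
\end{proof}

\begin{corollary}[{$q$-Brickell--Davenport theorem \cite[Section~IV]{BDFH}}]\label{cor:bd}
If a $q$-polymatroid port $\S_{P_0,P}(\M)$ with $\rho(P_0)=\dim P_0=1$ is ideal, perfect, and connected, then $\M|_P$ is a $q$-matroid.
\end{corollary}

\begin{proof}
The case $P=0$ is trivial. Otherwise $P$ contains a point, so connectivity gives $\Gamma\ne\varnothing$, and Theorem~\ref{thm:main} applies.
\end{proof}

In the classical theorem, a connected access structure determines its matroid; see \cite[Theorem~18]{Csirmaz}. As in that proof, uniqueness follows here by looking at which choices were made.

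\begin{corollary}\label{cor:unique}
Under the assumptions of Theorem~\ref{thm:main}, the $q$-matroid $\M|_P$ is determined by $\Gamma$.
\end{corollary}

\begin{proof}
The choices of $A$ and $p$, and the distinction between the two cases, refer only to $\Gamma$ and $\A=\L(P)\setminus\Gamma$. In the first case $\rho(V)-\rho(W)$ exceeds $\rho(V)-\rho(W+p)$ by $1$, and in the second it equals $1$. By induction, $\Gamma$ determines every difference in \eqref{eq:claim}. Taking $W=0$ and then $V=P$ recovers $\rho$ on $\L(P)$.
\end{proof}

For a point $P_0$ of rank one, it is shown in~\cite[Section~IV]{BDFH} that $\M$ itself is a $q$-matroid if the port is ideal, perfect, and connected for every complement of $P_0$, and the authors ask for weaker conditions. Perfectness alone is enough, and it is also necessary.

\begin{corollary}\label{cor:whole}
Let $\M=(E,\rho)$ be a $q$-polymatroid and let $P_0\in\P(E)$ have rank one. Then $\M$ is a $q$-matroid if and only if $\S_{P_0,P}(\M)$ is perfect for every complement $P$ of $P_0$.
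\end{corollary}

\begin{proof}
In a $q$-matroid, each $\rho(P_0\mid V)$ is an integer in $[0,1]$, so all these ports are perfect. Conversely, suppose that they are perfect. Every $V\le E$ either contains $P_0$ or lies in a complement of $P_0$, so $\rho(P_0\mid V)\in\{0,1\}$. Since $\rho(P_0\mid E)=0$, Theorem~\ref{thm:main} applies with $P=E$.
\end{proof}

The next examples show that Theorem~\ref{thm:main} covers more ports than Corollary~\ref{cor:bd}, that non-degeneracy is needed, and that one port does not control all of $\M$.

\begin{example}
Let $E=\F_q^3$, $P_0=\langle\mathbf{e}_1\rangle$, and $P=\langle\mathbf{e}_2,\mathbf{e}_3\rangle$. Let $f\colon E\to P$ be the linear map that is the identity on $P$ and sends $\mathbf{e}_1$ to $\mathbf{e}_2$, and put $\rho(V)=\dim f(V)$. The port is perfect and $\Gamma=\{V\le P\mid\mathbf{e}_2\in V\}$. It is therefore non-degenerate but not connected.
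\end{example}

\begin{example}
Let $P_0,P,p$ be distinct points of $E=\F_q^2$. In this space, (R3) says only that the ranks of any two distinct points add up to at least $\rho(E)$.
\begin{enumerate}
\item Put $\rho(P)=1/2$ and $\rho(E)=3/2$, and give all other points rank $1$. The port is perfect with $\Gamma=\varnothing$, and $\M|_P$ is not a $q$-matroid.
\item Put $\rho(p)=1/2$, and give all other non-zero subspaces rank $1$. The port is ideal, perfect, and connected, and $\M$ is not a $q$-matroid.
\end{enumerate}
\end{example}

\begin{remark}
The proof of Theorem~\ref{thm:main} relies on the subspace setting and does not reprove the classical theorem. Indeed, the analogue of Theorem~\ref{thm:main} for subsets is false. Consider the polymatroid
\[
h(X)=\min\{1,|X\cap\{s,a\}|\}+\min\{3/2,|X\cap\{b,c\}|\},\qquad X\subseteq\{s,a,b,c\},
\]
with secret $s$. A subset of $\{a,b,c\}$ determines $s$ if it contains $a$ and is independent of $s$ otherwise, yet $h(\{b,c\})=3/2$. The step that fails is the spanning step: the only participant outside the maximal unqualified set $\{b,c\}$ is $a$.
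\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

For a secret of rank one, perfectness and non-degeneracy force the rank function on the participant space to be integral, and the induction that proves this also computes the ranks from the reconstructing spaces. Corollary~\ref{cor:whole} extends integrality to the whole space when the ports at all complements of a rank-one point are perfect. It would be useful to know which smaller families of complements suffice when the $q$-polymatroid comes from a rank-metric code.

\end{document}
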